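\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cfin}{\Cc_d^{\mathrm{fin}}}
\newcommand{\Call}{\Cc_d^{\mathrm{all}}}
\newcommand{\Cint}{\Cc_d^{[0,1]}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[The Fisher metric as a natural information metric]{The uniqueness of the Fisher metric as a natural information metric in each dimension $d\ge 2$}
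\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theorem of Chentsov and its extensions to infinite sample spaces characterize the Fisher metric among the metrics that a statistical model inherits from an ambient space of measures. We show that for metrics obeying the data processing inequality this hypothesis is unnecessary as soon as there are two parameters. Fix $d\ge 2$, and let every regular $d$-dimensional statistical model carry a continuous quadratic form, compatibly with changes of parameter and with restriction to open subsets. The form may depend in any way on the germ of the model, for instance on its curvature. We prove that if it is monotone under statistics and invariant under sufficient statistics, then it is a constant multiple of the Fisher metric. This holds for the class of finite sample spaces and for the class of all sample spaces. For models with positive densities on $[0,1]$, invariance under sufficient statistics need not be assumed. The statement is false for $d=1$, and on finite sample spaces none of the hypotheses can be omitted.
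\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Information geometry rests on the belief that a statistical model has only one Riemannian metric which measures information. L\^e \cite{Le} asks whether this is true, and proposes two requirements for such a metric:
\begin{itemize}
\item no processing of the data can increase it;
\item a processing that retains everything about the parameter does not change it.
\end{itemize}

Her answer, like the other uniqueness theorems recalled below, depends on a third requirement. The metric $F_p$ of a model $x\mapsto p(x)=\bar p(x)\mu$ must have the form
\begin{equation}\label{eq:inherited}
F_p(x)(V)=\tilde F_{p(x)}\bigl(\partial_V\ln\bar p(x)\bigr),
\end{equation}
where $\tilde F$ is a quadratic form on the space of all measures. Such metrics are called local in \cite{AJLS15,Le}; we shall call them \emph{inherited}. Condition \eqref{eq:inherited} says that the length of a tangent vector is the same in all models to which it is tangent.

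This excludes many of the tensors that information geometry works with. Examples are the Ricci tensor of the Fisher metric $g^F$, the contractions of the second fundamental forms, and the contraction $T_{ikl}T_j{}^{kl}$ of the Amari--Chentsov tensor. All of them are invariant under sufficient statistics. So without \eqref{eq:inherited} invariance is far from determining the metric. In this paper we ask whether the two requirements together determine it. We replace \eqref{eq:inherited} by the usual notion of naturality in differential geometry \cite{KMS}.

\begin{definition}\label{def:natural}
Let $\Cc$ be a class of regular statistical models $(M,\Om,\mu,p)$ (Definition \ref{def:model}). A \emph{natural quadratic form} $F$ on $\Cc$ assigns to each $p\in\Cc$ a field $F_p$ of quadratic forms on $M$ in such a way that
\[
F_{p\circ\phi}=\phi^*F_p\quad\text{for every smooth open embedding }\phi:M'\to M .
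\]
It is \emph{continuous} if each $F_p$ is a continuous tensor field. A \emph{natural information metric} is a continuous natural quadratic form with the following properties, for every $p\in\Cc$ and every statistic $\kappa$ such that $\kappa_*p\in\Cc$:
\begin{enumerate}
\item $F_{\kappa_*p}\le F_p$;
\item $F_{\kappa_*p}=F_p$ if $\kappa$ is sufficient for $p$.
\end{enumerate}
\end{definition}

The value $F_p(x)$ may depend on the whole germ of $p$ at $x$. Nothing relates a model to its submodels of lower dimension, and $F_p$ is not assumed to depend continuously on $p$.

Chentsov \cite{Chentsov} proved that the multiples of $g^F$ are the only inherited metrics satisfying (2) on finite sample spaces, and Campbell \cite{Campbell} treated non-normalized measures. Ay, Jost, L\^e and Schwachh\"ofer extended these results to arbitrary sample spaces \cite{AJLS15} and to tensors of any degree \cite{SAJL}. Bauer, Bruveris and Michor \cite{BBM} showed that for a smooth metric on the space of smooth probability densities on a closed manifold of dimension at least two, invariance under diffeomorphisms is enough. L\^e \cite{Le} used (1) in place of (2), together with a strong continuity condition on $\tilde F$. All these theorems concern inherited metrics.

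Dowty \cite[\S 1]{Dowty} pointed out that such theorems leave room for natural metrics which do not extend to the ambient space. He characterized the Fisher metric of an exponential family by sufficiency and by its scaling under independent repetitions. His regularity assumption still requires lengths to be given by one function of a measure and a tangent vector. Functions of this kind are also the subject of Matsumoto's theorem \cite{Matsumoto}, in which additivity and an asymptotic continuity replace the Riemannian hypothesis.

We fix the dimension $d$ of the parameter space and consider three classes of regular models. The class $\Cfin$ consists of the smooth models on finite sample spaces, $\Call$ of the models on arbitrary sample spaces, and $\Cint$ of the models with positive Lebesgue densities on $[0,1]$. Our main result is the following.

\begin{theorem}[The uniqueness of the Fisher metric]\label{thm:main}
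Let $d\ge 2$.
\begin{itemize}
\item[(a)] Every natural information metric on $\Cfin$, or on $\Call$, equals $c\,g^F$ for a constant $c\ge0$.
\item[(b)] Every continuous natural quadratic form on $\Cint$ that satisfies condition {\rm(1)} equals $c\,g^F$ for a constant $c\ge 0$.
\end{itemize}
\end{theorem}

Thus \eqref{eq:inherited} follows from the other requirements, and no continuous natural correction of the Fisher metric by curvature or by higher derivatives survives the data processing inequality. Part (b) reaches the conclusion of L\^e's theorem, for the models in $\Cint$, with neither \eqref{eq:inherited} nor strong continuity. For $d=1$ the theorem is false (Example \ref{ex:one}).

If $F_p$ depends continuously on $p$, we may even let $F_p(x)$ depend on the whole model.

\begin{corollary}\label{cor:global}
Let $d\ge2$. Assign a field of quadratic forms $F_p$ to each $p\in\Cfin$ with parameter space $\R^d$. Assume {\rm(1)}, {\rm(2)}, and $F_{p\circ\phi}=\phi^*F_p$ for all diffeomorphisms $\phi$ of $\R^d$. Assume also that $F_{p_n}\to F_p$ pointwise whenever $p_n\to p$ locally uniformly with all derivatives, on a common sample space. Then $F=c\,g^F$ for a constant $c\ge0$.
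\end{corollary}

In the other direction, we can drop all continuity if only finitely many derivatives are involved. We say that $F$ has \emph{order $r$} if $F_p(x)$ depends only on the $r$-jet of $p$ at $x$.

\begin{theorem}\label{thm:order}
Let $d\ge2$ and $r\ge1$. Let $F$ be a natural quadratic form of order $r$ on $\Cfin$, not necessarily continuous, that satisfies {\rm(1)} and {\rm(2)}. Then there is a constant $c\ge0$ such that $F\le c\,g^F$, with equality at every point $x$ where the vectors $\partial^\alpha p(x)$, $1\le|\alpha|\le r$, are linearly independent. In particular, if $r=1$, then $F=c\,g^F$.
\end{theorem}

The paper is organized as follows. In Section \ref{sec:models} we translate the problem into one about random polynomials and the convex order. In Section \ref{sec:one} we solve it for polynomials of degree one. In Section \ref{sec:higher}, the main step, we show that terms of higher degree cannot add information. In Section \ref{sec:uni} we prove the results above. The Appendix shows that the hypotheses cannot be omitted, and that the analogous statements for quartic forms and for quantum models fail.

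The idea of Section \ref{sec:higher} is this. Suppose that a model is curved separately in two coordinate directions. Along the two diagonals it then has the same Fisher information as along the coordinate lines, but less curvature. A quadratic form has the same trace in both frames. Since monotonicity makes the length a non-decreasing function of the curvature, this function must be constant.

\section{Regular statistical models and random polynomials}\label{sec:models}

For a quadratic form $Q$ we write $Q(u)$ for its values and $Q(u,w)$ for the associated symmetric bilinear form. We denote by $e_1,\dots,e_d$ the standard basis of $\R^d$.

\subsection{Regular models}
Fix $m\in\{1,2,\dots,\infty\}$. Our results hold for every choice of $m$.

\begin{definition}[cf. \cite{AJLS18}]\label{def:model}
A \emph{regular statistical model} $(M,\Om,\mu,p)$ consists of a smooth manifold $M$, a probability space $(\Om,\mu)$, and probability measures $p(x)=\bar p(x)\mu$, $x\in M$, such that $\bar p(x)>0$ almost everywhere and
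\[
M\to L^2(\Om,\mu),\qquad x\mapsto\sqrt{\bar p(x)},
\]
is an immersion of class $C^m$. Its \emph{Fisher metric} is $g^F_p(x)(V)=4\|\partial_V\sqrt{\bar p(x)}\|^2$.
\end{definition}

Only the equivalence class of $\mu$ matters, and we denote the model by $p$. The class $\Call$ consists of all regular models with $\dim M=d$, and $\Cint$ of those for which $\mu$ is Lebesgue measure on $[0,1]$. The class $\Cfin$ consists of the \emph{finite models}, that is, the $C^\infty$ immersions of $d$-manifolds into the open simplices $\Pp_+(\Om)$ with $\Om$ finite. When working in $\Cfin$ we put $m=\infty$.

A statistic is a measurable map $\kappa$ between sample spaces. It is sufficient for $p$ if there is a Fisher--Neyman factorization $\bar p(x)(\om)=s(x,\kappa(\om))\,t(\om)$. The Fisher metric is a natural information metric on each of the three classes, see \cite{AJLS15,AJLS18}. The next lemma is standard, cf. \cite[Theorem 4.10]{AJLS15}.

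\begin{lemma}\label{lem:markov}
A natural quadratic form $F$ on $\Cfin$ satisfies {\rm(1)} and {\rm(2)} if and only if $F_{Kp}\le F_p$ for every stochastic matrix $K$ such that $p,Kp\in\Cfin$.
\end{lemma}

\begin{proof}
Consider the finite model $p(x)(\om)K(\om'|\om)$ on the set of pairs $(\om,\om')$ with $K(\om'|\om)>0$. The first projection is sufficient and maps it to $p$, and the second maps it to $Kp$. So (1) and (2) give $F_{Kp}\le F_p$. Conversely, a statistic is given by a stochastic matrix, and a sufficient statistic can be reversed by one.
\end{proof}

\subsection{The convex order}
From now on \emph{every random vector has mean zero and is defined on a finite probability space with positive weights}. Its values lie in a finite-dimensional real vector space, and $\spn X$ denotes the linear span of the values of $X$. This is the range of the covariance of $X$. Hence the span of a sum of independent random vectors is the sum of their spans.

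We write $X\preceq Y$ if $\E f(X)\le\E f(Y)$ for all convex functions $f$. By a classical theorem \cite{Blackwell,Strassen}, this holds if and only if $X$ and $Y$ can be coupled so that $\E[Y|X]=X$. We shall use the following elementary facts without comment. The relation $\preceq$ is transitive, and it is preserved by linear maps and by independent sums. Every conditional expectation of $Y$ is $\preceq Y$, and $\lambda Y\preceq Y$ for $0\le\lambda\le1$.

\begin{lemma}\label{lem:order}
Let $Y$ be a random vector.
\begin{itemize}
\item[(a)] If $X_1\preceq Y$ and $X_2\preceq Y$, with $X_1,X_2$ defined on the same space, then every convex combination of $X_1$ and $X_2$ is $\preceq Y$.
\item[(b)] There is a neighborhood $O$ of $0$ in $\spn Y$ such that $Z\preceq Y$ for every random vector $Z$ with values in $O$.
\item[(c)] Let $X\preceq\lambda Y$ with $0<\lambda<1$. If $Z$ is defined on the same space as $X$ and has values in $(1-\lambda)O$, then $X+Z\preceq Y$.
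\end{itemize}
\end{lemma}

\begin{proof}
Assertion (a) follows from the convexity of the test functions $f$. For (b), choose a scalar product on $\spn Y$ and let $C$ be the covariance operator of $Y$ on this space. It is invertible. If the values of $Z$ are small enough, the numbers
\[
\Pr(Y=y)\Pr(Z=z)\bigl(1+\langle C^{-1}y,z\rangle\bigr)
\]
are non-negative. They form a coupling because both means vanish, and for this coupling $\E[Y|Z]=CC^{-1}Z=Z$. For (c), apply (a) to $X/\lambda$ and $Z/(1-\lambda)$.
\end{proof}

\subsection{Monotone functionals}
Let $W_r$ be the space of real polynomials in $\theta\in\R^d$ of degree at most $r$ that vanish at $0$. Then $W_r=W_1\oplus H_r$, where $H_r$ is spanned by the monomials of degrees $2,\dots,r$. A \emph{random polynomial} is a random vector $X$ in $W_r$. We denote its linear part by $X^1$ and put
\[
I(X)(u):=\E\bigl[X^1(u)^2\bigr].
\]
We call $X$ \emph{regular} if $I(X)$ is positive definite, and \emph{full} if $\spn X=W_r$. A full random polynomial is regular, and for $r=1$ the two notions agree.

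A regular $X$ defined on $(\Om,P)$ gives a finite model
\[
p_X(\theta)(\om):=P(\om)\bigl(1+X_\om(\theta)\bigr)
\]
on a neighborhood of $0\in\R^d$. Its Fisher metric at $0$ is $I(X)$.

\begin{definition}\label{def:functional}
A \emph{monotone functional of degree $r$} assigns to every regular random polynomial $X$ in $W_r$ a quadratic form $J(X)$ on $\R^d$, so that
\begin{align}
J(X\circ A)(u)&=J(X)(Au)\quad\text{for all }A\in GL(d,\R),\label{eq:E}\\
J(X)&\le J(Y)\qquad\quad\ \text{if }X\preceq Y.\label{eq:M}
\end{align}
\end{definition}

If $X$ is full, then $X(\eps\theta)\preceq X(\theta)$ for small $\eps>0$ by Lemma \ref{lem:order}(b). So $\eps^2J(X)\le J(X)$, and therefore
\begin{equation}\label{eq:pos}
J(X)\ge0\quad\text{for full }X.
\end{equation}

\begin{lemma}\label{lem:transl}
Let $F$ be a natural quadratic form on $\Cfin$ satisfying {\rm(1)} and {\rm(2)}. For every $r\ge1$ the formula $J(X):=F_{p_X}(0)$ defines a monotone functional of degree $r$.
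\end{lemma}

\begin{proof}
By naturality, $J(X)$ does not depend on the neighborhood on which $p_X$ is considered, and \eqref{eq:E} holds. Let $X\preceq Y$ be regular and defined on $(\Om,P)$ and $(\Om',P')$. Take a coupling of their laws with $\E[Y|X]=X$. Given the pair of values, draw $\om$ and $\om'$ independently from the corresponding conditional distributions of $P$ and $P'$. We obtain a coupling $\pi$ of $P$ and $P'$ with $\E[Y|\om]=X_\om$. The stochastic matrix $K(\om|\om')=\pi(\om,\om')/P'(\om')$ maps $p_Y(\theta)$ to $p_X(\theta)$. Now \eqref{eq:M} follows from Lemma \ref{lem:markov}.
\end{proof}

We cannot restrict $J$ to a line, since the restricted model has the wrong dimension. The following lemma is our substitute. It approximates a singular linear map by invertible ones, a device also used in the theory of scatter matrices \cite{Dudley}. Here monotonicity takes the place of the continuity assumed there.

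\begin{lemma}\label{lem:squeeze}
Let $J$ be a monotone functional, let $X$ be regular and let $Y$ be full. Let $u,v\in\R^d$, $u\ne0$, and let $\ell$ be a linear form with $\ell(v)=1$. If
\[
X(\ell(\theta)u)\preceq\lambda Y(\theta)
\]
as random polynomials in $\theta$, for some $0<\lambda<1$, then $J(X)(u)\le J(Y)(v)$.
\end{lemma}

\begin{proof}
Choose a linear map $B$ with $Bv=0$ that maps $\ker\ell$ isomorphically onto a complement of $\R u$. Put $A_\eps\theta=\ell(\theta)u+\eps B\theta$. Then $A_\eps$ is invertible for $\eps\neq0$, and $A_\eps v=u$. The values of $X\circ A_\eps-X\circ A_0$ tend to $0$ with $\eps$. As $Y$ is full, Lemma \ref{lem:order}(c) gives $X\circ A_\eps\preceq Y$ for small $\eps$. Hence $J(X)(u)=J(X\circ A_\eps)(v)\le J(Y)(v)$.
\end{proof}

\section{Monotone functionals of degree one}\label{sec:one}

In Sections \ref{sec:one}--\ref{sec:uni} we assume $d\ge2$. A regular random polynomial needs at least $d+1$ sample points. Our lower bounds will be proved by induction on their number, using the next lemma. If $X$ is defined on $(\Om,P)$ and $a\ne b\in\Om$, we denote by $X^{ab}$ the conditional expectation of $X$ on the quotient of $\Om$ in which $a$ and $b$ are identified. Note that $X^{ab}\preceq X$.

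\begin{lemma}\label{lem:merge}
Let $X$ be a regular random polynomial on $(\Om,P)$ with $|\Om|\ge d+2$, and let $c\ge0$. Let $D\ge0$ be a quadratic form such that
\[
D\le c\,\bigl(I(X)-I(X^{ab})\bigr)
\]
for all $a\ne b$ for which $X^{ab}$ is regular. Then $D=0$.
\end{lemma}

\begin{proof}
Only linear parts are involved, so we may assume $X=X^1$. We have
\[
I(X)(u)-I(X^{ab})(u)=\frac{P(a)P(b)}{P(a)+P(b)}\bigl(X_a(u)-X_b(u)\bigr)^2 .
\]
So $D$ vanishes on $\ker(X_a-X_b)$ whenever $X^{ab}$ is regular.

Let $T\subset\R^\Om$ be the $d$-dimensional space of the signed measures $X(u)P$, $u\in\R^d$. The push-forward to the quotient has kernel $\R(\delta_a-\delta_b)$. Thus $X^{ab}$ fails to be regular exactly when $\delta_a-\delta_b\in T$. This condition defines an equivalence relation on $\Om$, which has at least two classes because $d<|\Om|-1$. Hence the graph whose edges are the pairs with $X^{ab}$ regular is connected.

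It follows that the forms $X_a-X_b$ along the edges span all differences of values of $X$. Since $X$ has mean zero and is regular, they span $W_1$. As $d\ge2$, two of them are linearly independent, so $D$ vanishes on two distinct hyperplanes. The zero set of a non-negative quadratic form is a subspace, and therefore $D=0$.
\end{proof}

\begin{proposition}\label{prop:one}
Every monotone functional of degree $1$ equals $cI$ for a constant $c\ge0$.
\end{proposition}

\begin{proof}
Let $Y$ be regular. We call $v\ne0$ an \emph{axis} of $Y$ if the regression of $Y$ on $Y(v)$ is linear, that is,
\[
\E[Y\,|\,Y(v)]=Y(v)\,\ell\quad\text{for some }\ell\in W_1 .
\]
In this case $\ell(v)=1$ and $I(Y)(v,w)=I(Y)(v)\,\ell(w)$ for all $w$.

\emph{Step 1. Axes are eigenvectors.} Let $v$ be an axis of $Y$, and let $X$ be regular with $X(u)$ distributed like $Y(v)$. Then $X(\ell(\theta)\lambda u)\preceq\lambda Y(\theta)$ for $0<\lambda<1$. Applying Lemma \ref{lem:squeeze} to $\lambda u$ and letting $\lambda\to1$, we get
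\begin{equation}\label{eq:axis}
J(X)(u)\le J(Y)(w)\quad\text{for all $w$ with }\ell(w)=1 .
\end{equation}
Take first $X=Y$ and $u=v$. Then \eqref{eq:axis} says that $v$ minimizes $J(Y)$ on the hyperplane $\ell=1$. Hence $J(Y)(v,\cdot)$ vanishes on $\ker\ell$, and so
\begin{equation}\label{eq:eigen}
J(Y)(v,\cdot)=\rho\, I(Y)(v,\cdot),\qquad\rho=\frac{J(Y)(v)}{I(Y)(v)} .
\end{equation}
By \eqref{eq:pos}, $\rho\ge0$. Next take $w=v$ in \eqref{eq:axis}. If $u$ is an axis of $X$, the inequality holds in both directions. So $\rho$ depends only on the law of $y=Y(v)$, and we write $\rho=\rho(y)$. Every non-zero real random variable $y$ of our type occurs here: take $Y=y\theta_1+\sum_{i\ge2}\sigma_i\theta_i$ with independent random signs $\sigma_i$, and $v=e_1$. Thus \eqref{eq:axis} also gives
\begin{equation}\label{eq:upper1}
J(X)(u)\le\rho(X(u))\,I(X)(u)\quad\text{for all regular $X$ and all }u\ne0 .
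\end{equation}

\emph{Step 2. The function $\rho$ is constant.} Let $y_1,y_2$ be non-zero real random variables. For small $\eps>0$ we give them the Sarmanov coupling \cite{Sarmanov}
\[
\Pr(y_1=s,\,y_2=t)=\Pr(y_1=s)\Pr(y_2=t)\,(1+\eps st).
\]
Then $\E[y_2|y_1]=\eps\,\E[y_2^2]\,y_1$ and $\E[y_1|y_2]=\eps\,\E[y_1^2]\,y_2$. Put $Y=y_1\theta_1+y_2\theta_2+\sum_{i\ge3}\sigma_i\theta_i$ with independent signs $\sigma_i$. For small $\eps$ it is regular, and both $e_1$ and $e_2$ are axes. By \eqref{eq:eigen},
\[
\rho(y_1)\,I(Y)(e_1,e_2)=J(Y)(e_1,e_2)=\rho(y_2)\,I(Y)(e_1,e_2).
\]
Since $I(Y)(e_1,e_2)=\eps\,\E[y_1^2]\,\E[y_2^2]\neq0$, the function $\rho$ is a constant $c$. By \eqref{eq:upper1}, $J\le cI$.

\emph{Step 3. Equality.} Let $X$ be regular and defined on $(\Om,P)$. If $|\Om|=d+1$, then $u\mapsto X(u)$ is an isomorphism of $\R^d$ onto the functions on $\Om$ with mean zero. Define $u_a$ by $X(u_a)=1_{\{a\}}-P(a)$. This variable takes two values, so every function of it with mean zero is a multiple of it. Hence $u_a$ is an axis. The vectors $u_a$ span $\R^d$, and \eqref{eq:eigen} gives $J(X)=cI(X)$.

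If $|\Om|\ge d+2$, then by induction $J(X)\ge J(X^{ab})=cI(X^{ab})$ whenever $X^{ab}$ is regular. Lemma \ref{lem:merge} shows that $D=cI(X)-J(X)$ vanishes.
\end{proof}

\begin{remark}
In multivariate statistics a map with the property \eqref{eq:E}, for $r=1$, is called a scatter functional. Dudley \cite{Dudley} and Virta \cite{Virta} characterize the covariance among such maps by equivariance under \emph{singular} linear maps, which is the counterpart of \eqref{eq:inherited}. Virta also characterizes it by additivity and continuity. None of these properties is available to us.
\end{remark}

\section{The terms of higher degree}\label{sec:higher}

In this section $J$ is a monotone functional of degree $r$. A \emph{noise} is a random polynomial $N$ with $\spn N=H_r$. Whenever a noise appears in a sum, it is taken independent of the other terms.

\begin{proposition}\label{prop:higher}
There is a constant $c\ge0$ such that
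\begin{itemize}
\item[(a)] $J(X+N)=cI(X)$ for every regular $X$ with values in $W_1$ and every noise $N$;
\item[(b)] $J(X)\le cI(X)$ for every regular $X$ with values in $W_r$.
\end{itemize}
\end{proposition}

For $r=1$ this is Proposition \ref{prop:one}, so let $r\ge2$. We first study $J$ along a family of test curves.

Let $(a_k,b_k)$, $1\le k\le r$, be independent and uniformly distributed on the vertices $(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ of the regular octagon. By its symmetries,
\begin{equation}\label{eq:octagon}
\begin{gathered}
\E[b_k|a_k]=\E[a_k|b_k]=0,\\
a_k,\ b_k\text{ and }(a_k\pm b_k)/\sqrt2\text{ have the same law.}
\end{gathered}
\end{equation}
We define random polynomials in one variable $t$ by
\[
R(t)=\sum_{k=2}^ra_kt^k,\qquad \tilde R(t)=\sum_{k=2}^rb_kt^k,\qquad y_s(t)=a_1t+sR(t)\quad(s>0).
\]
Note that $\spn R$ is spanned by $t^2,\dots,t^r$. The parameter $s$ measures how strongly $y_s$ is curved. Put
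\[
\psi(s):=\sup\{J(X)(u):\ X\text{ regular},\ u\ne0,\ X(tu)\preceq y_s(t)\},
\]
where the order is that of random polynomials in $t$. By Lemma \ref{lem:order}(b) the condition holds for any regular $X$ if $u$ is small, so the set is not empty. Clearly $\psi$ is non-decreasing.

\begin{lemma}\label{lem:psi}
If $Y$ is full and $y_s(\theta_i)\preceq Y(\theta)$, then $\psi(s)\le J(Y)(e_i)$. Moreover, the function $\psi$ is finite and constant.
\end{lemma}

\begin{proof}
Let $X(tu)\preceq y_s(t)$ and $0<\lambda<1$. Since the $a_k$ are independent and $\lambda^k\le\lambda$, we have
\[
X(t\lambda u)\preceq y_s(\lambda t)\preceq\lambda y_s(t).
\]
Substituting $t=\theta_i$ gives $X(\theta_i\lambda u)\preceq\lambda Y(\theta)$. By Lemma \ref{lem:squeeze}, $\lambda^2J(X)(u)\le J(Y)(e_i)$. Letting $\lambda\to1$ proves the first assertion.

Let $\sigma_3,\dots,\sigma_d$ be further independent signs, let $N$ be a noise, and let $\eta>0$. Put
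\begin{align}
X_0(\theta)&=a_1\theta_1+b_1\theta_2+\sum_{i\ge3}\sigma_i\theta_i,\label{eq:X0}\\
Y(\theta)&=X_0(\theta)+sR(\theta_1)+s\tilde R(\theta_2)+\eta N(\theta).\nonumber
\end{align}
Then $Y$ is full. By \eqref{eq:octagon}, $\E[Y|a_1,\dots,a_r]=y_s(\theta_1)$, and $\E[Y|b_1,\dots,b_r]$ is distributed like $y_s(\theta_2)$. Put $u_\pm=(e_1\pm e_2)/\sqrt2$. The first assertion and the parallelogram law give
\begin{equation}\label{eq:trace}
2\psi(s)\le J(Y)(e_1)+J(Y)(e_2)=J(Y)(u_+)+J(Y)(u_-).
\end{equation}
In particular $\psi(s)<\infty$.

Now we compute $Y$ on the diagonals. With $a_k^\pm=(a_k+(\pm1)^kb_k)/\sqrt2$ we have
\begin{equation}\label{eq:diag}
Y(tu_\pm)=a_1^\pm t+s\sum_{k=2}^r2^{(1-k)/2}a_k^\pm t^k+\eta N(tu_\pm).
\end{equation}
For either sign, $(a_1^\pm,\dots,a_r^\pm)$ is distributed like $(a_1,\dots,a_r)$. So the middle term of \eqref{eq:diag} is $\preceq2^{-1/2}sR$. The last term has values in $\spn R$. Since $2^{-1/2}<3/4$, Lemma \ref{lem:order}(c) shows that for small $\eta$ the sum of these two terms is $\preceq\frac34sR$. This sum is independent of $a_1^\pm$, and hence $Y(tu_\pm)\preceq y_{3s/4}(t)$.

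By the definition of $\psi$, the right side of \eqref{eq:trace} is therefore at most $2\psi(3s/4)$. Thus $\psi(s)\le\psi(3s/4)$ for all $s>0$. As $\psi$ is non-decreasing, it is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:higher}]
We denote the constant value of $\psi$ by $\psi_0$. Let $X$ be regular with values in $W_1$, and let $N$ be a noise. For $s>0$ the polynomial $X+sN$ is full. The form $J(X+sN)$ is non-negative by \eqref{eq:pos}, and non-decreasing in $s$.

It is also bounded in $s$. Given $u\ne0$, choose by Lemma \ref{lem:order}(b) a number $\eps>0$ with $X(\eps u)\preceq a_1$. By the same lemma, for each $s$ there is $s'$ with $sN(t\eps u)\preceq s'R(t)$. Then $(X+sN)(t\eps u)\preceq y_{s'}(t)$, so that
\begin{equation}\label{eq:bounded}
\eps^2J(X+sN)(u)\le\psi_0\quad\text{for all }s>0 .
\end{equation}
Hence the limits
\[
J_0(X)=\lim_{s\to0}J(X+sN),\qquad J_\infty(X)=\lim_{s\to\infty}J(X+sN)
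\]
exist and are quadratic forms.

If $N'$ is another noise, then $\delta N\preceq N'\preceq\delta^{-1}N$ for small $\delta>0$. So the limits do not depend on $N$. Since $N\circ A$ is a noise for $A\in GL(d,\R)$, both limits satisfy \eqref{eq:E}. They satisfy \eqref{eq:M} because independent sums preserve $\preceq$. By Proposition \ref{prop:one}, $J_0=c_0I$ and $J_\infty=c_\infty I$, where $0\le c_0\le c_\infty$.

We compare the two constants on the polynomial $X_0$ of \eqref{eq:X0}. For $X=X_0$ and $u=e_1$ we may take $\eps=1$ in \eqref{eq:bounded}, which gives $J_\infty(X_0)(e_1)\le\psi_0$. On the other hand $a_1\theta_1\preceq X_0$, and for each $s$ we have $s'R(\theta_1)\preceq sN$ if $s'$ is small. So $y_{s'}(\theta_1)\preceq X_0+sN$, and Lemma \ref{lem:psi} gives $\psi_0\le J_0(X_0)(e_1)$. Therefore $c_0=c_\infty=:c$. As $J_0(X)\le J(X+N)\le J_\infty(X)$, this proves (a).

For (b), write $X=X^1+Z$, where $Z$ has values in $H_r$, and let $0<\lambda<1$. By Lemma \ref{lem:order}(b) there is a noise $N$ with $Z/(1-\lambda)\preceq N$. Then $X^1/\lambda$ and $Z/(1-\lambda)$ are both $\preceq X^1/\lambda+N$. By Lemma \ref{lem:order}(a), so is $X$. Now (a) gives $J(X)\le c\lambda^{-2}I(X)$, and we let $\lambda\to1$.
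\end{proof}

\section{The uniqueness of the Fisher metric}\label{sec:uni}

We have not assumed that $F_p$ depends continuously on $p$. To pass to limits we glue a sequence of models into a single one, as in the proof of the nonlinear Peetre theorem \cite{Slovak,KMS}. Put $x_k=2^{-k}e_1$, and let $B_k$ be the open ball with center $x_k$ and radius $2^{-k-2}$. These balls are disjoint and lie in the half-space $\theta_1>0$.

\begin{lemma}\label{lem:glue}
Let $F$ be a continuous natural quadratic form on one of our three classes $\Cc$, and let $p\in\Cc$ be defined near $0\in\R^d$. For all large $k$, let $q_k\in\Cc$ be a model on the same $(\Om,\mu)$, defined on an open neighborhood $U_k\subset B_k$ of $x_k$. Let $\chi_k:U_k\to[0,1]$ be smooth, compactly supported and equal to $1$ near $x_k$. Assume that
\begin{equation}\label{eq:small}
\bigl\|\chi_k\,(\sqrt{\bar q_k}-\sqrt{\bar p})\bigr\|_{C^{\min(k,m)}}\le2^{-k}.
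\end{equation}
Then $F_{q_k}(x_k)\to F_p(0)$ and $g^F_{q_k}(x_k)\to g^F_p(0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:small}, the map $\zeta=\sqrt{\bar p}+\sum_k\chi_k(\sqrt{\bar q_k}-\sqrt{\bar p})$ into $L^2(\Om,\mu)$ is of class $C^m$. Each of its values is a convex combination of two almost everywhere positive functions. Put $\tilde p=\|\zeta\|^{-2}\zeta^2\mu$. This family agrees with $p$ on $\{\theta_1<0\}$, so $\zeta/\|\zeta\|$ and $\sqrt{\bar p}$ have the same differential at $0$. Hence the restriction of $\tilde p$ to a neighborhood of $0$ belongs to $\Cc$.

By naturality $F_{\tilde p}=F_p$ on $\{\theta_1<0\}$, and by continuity $F_{\tilde p}(0)=F_p(0)$. Near $x_k$ we have $\tilde p=q_k$. So $F_{q_k}(x_k)=F_{\tilde p}(x_k)\to F_p(0)$. The same argument applies to $g^F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\Cfin$]
For each $r\ge1$, Lemma \ref{lem:transl} gives a monotone functional of degree $r$. Let $c_r$ be its constant from Proposition \ref{prop:higher}. By naturality it is enough to consider models defined near $0\in\R^d$ and to evaluate $F$ at $0$.

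\emph{Step 1. Affine models.} Let $p(\theta)$ be an affine function of $\theta$. Let $N$ be a noise in $W_r$, defined on $(\Om',Q)$. By (2), $F_p=F_{p\otimes Q}$. For $\theta\in B_k$ put
\[
q_k(\theta)(\om,\om')=Q(\om')\bigl[p(\theta)(\om)+s_k\,p(x_k)(\om)\,N_{\om'}(\theta-x_k)\bigr].
\]
Fix cutoff functions $\chi_k$ on $B_k$. If $s_k>0$ is small enough, then $q_k$ is a finite model on $B_k$, and \eqref{eq:small} holds with $p\otimes Q$ in place of $p$. After moving $x_k$ to the origin, $q_k$ becomes $p_{X+s_kN}$, where $X$ is a regular linear random polynomial on $(\Om,p(x_k))$. By Proposition \ref{prop:higher}(a), $F_{q_k}(x_k)=c_r\,g^F_{q_k}(x_k)$. Lemma \ref{lem:glue} gives $F_p(0)=c_r\,g^F_p(0)$. It follows that all $c_r$ are equal to one constant $c\ge0$, and that $F=c\,g^F$ on affine models.

\emph{Step 2. The upper bound.} Let $p$ be any finite model, and let $q_k$ be its Taylor polynomial of degree $k$ at $x_k$. Near $x_k$ it is a finite model, and up to translation it has the form $p_X$. By Proposition \ref{prop:higher}(b), $F_{q_k}(x_k)\le c\,g^F_{q_k}(x_k)$.

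The difference $\sqrt{\bar q_k}-\sqrt{\bar p}$ vanishes at $x_k$ together with its derivatives up to order $k$. Take $\chi_k(\theta)=\chi((\theta-x_k)/\rho_k)$ with a fixed cutoff function $\chi$. For fixed $k$, the left side of \eqref{eq:small} is then $O(\rho_k)$ as $\rho_k\to0$. So \eqref{eq:small} can be achieved, and Lemma \ref{lem:glue} gives $F_p(0)\le c\,g^F_p(0)$.

\emph{Step 3. Equality.} We use induction on $|\Om|$. If $|\Om|=d+1$, then $p$ is a local diffeomorphism into $\Pp_+(\Om)$. So it is locally a reparametrized affine model, and Step 1 applies.

Let $|\Om|\ge d+2$, and let $X(u)=\partial_up(0)/p(0)$ be the score, defined on $(\Om,p(0))$. Let $\kappa$ be the statistic that identifies $a$ and $b$. The score of $\kappa_*p$ at $0$ is $X^{ab}$. If it is regular, then $\kappa_*p$ is a finite model near $0$, and (1) and the induction hypothesis give $F_p(0)\ge cI(X^{ab})$. By Step 2, the form $D=cI(X)-F_p(0)$ is non-negative. Lemma \ref{lem:merge} shows that $D=0$.
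\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\Call$ and $\Cint$]
Let $q$ be a finite model on $\{1,\dots,n\}$, and let $A_1,\dots,A_n$ be a partition of a probability space $(\Om,\mu)$ into sets of positive measure. We call the model $\hat q$ with densities $\sum_iq(x)(i)\,1_{A_i}/\mu(A_i)$ a \emph{step model}. It has the same Fisher metric as $q$. We first show that $F=c\,g^F$ on step models.

For $\Call$ this is immediate. The restriction of $F$ to $\Cfin$ equals $c\,g^F$, and $F_{\hat q}=F_q$ by (2).

For $\Cint$, let $q$ and $q'=Kq$ be finite models, where $K$ is a stochastic matrix. Let $\hat q$ and $\hat q'$ be step models for any partitions $(A_i)$ and $(A'_j)$ of $[0,1]$. Cut $A_i$ into sets $A_{ij}$ of measure $K(j|i)\mu(A_i)$. Using distribution and quantile functions, choose a statistic $\kappa:[0,1]\to[0,1]$ that sends the uniform distribution on each non-null $A_{ij}$ to the uniform distribution on $A'_j$. Then $\kappa_*\hat q=\hat q'$, and (1) gives $F_{\hat q'}\le F_{\hat q}$.

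Taking $K=\mathrm{Id}$, we see that $F_{\hat q}$ does not depend on the partition. By Lemma \ref{lem:markov}, $q\mapsto F_{\hat q}$ is a natural information metric on $\Cfin$. So it equals $c\,g^F$.

Now let $p$ be any model in $\Call$ or $\Cint$, defined near $0\in\R^d$. Fix a large $k$ and put $j=\min(k,m)$. Mollifying $\sqrt{\bar p}$ in $\theta$, we get a smooth map $\xi$ into the positive functions in $L^2(\Om,\mu)$, as close to $\sqrt{\bar p}$ in $C^j(\overline{B_k})$ as we wish. The values on $\overline{B_k}$ of $\xi$ and of its derivatives up to order $j$ form a compact subset of $L^2(\Om,\mu)$.

The conditional expectations with respect to finite partitions are contractions, and they converge strongly to the identity under refinement. So they converge uniformly on this compact set. Apply one of them to $\xi$ and normalize. We obtain the square root of the density of a step model $q_k$ on $B_k$, arbitrarily close to $\sqrt{\bar p}$ in $C^j$. It is indeed an immersion, because $j\ge1$. Thus \eqref{eq:small} can be achieved with fixed cutoff functions. Since $F_{q_k}=c\,g^F_{q_k}$, Lemma \ref{lem:glue} gives $F_p(0)=c\,g^F_p(0)$.
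\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Let $\phi:\R^d\to\R^d$ be a smooth open embedding. Every smooth embedding of a closed $d$-ball into $\R^d$ extends to a diffeomorphism of $\R^d$ \cite{Palais}. So there are diffeomorphisms $\phi_n$ that agree with $\phi$ on the ball of radius $n$. Then $p\circ\phi_n\to p\circ\phi$, and therefore $F_{p\circ\phi}=\lim\phi_n^*F_p=\phi^*F_p$.

Consequently, by means of charts $\R^d\to M$, the assignment $F$ extends to a natural quadratic form on $\Cfin$, which satisfies (1) and (2). It is continuous because $F_p(x)=F_{p(x+\,\cdot\,)}(0)$. Now Theorem \ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $J$ be the monotone functional of degree $r$ given by $F$, and let $c$ be its constant from Proposition \ref{prop:higher}. For a finite model $p$ near $0$, let $X$ be the Taylor polynomial of degree $r$ of $p(\theta)/p(0)-1$, defined on $(\Om,p(0))$. Then $F_p(0)=J(X)\le cI(X)=c\,g_p^F(0)$. The derivatives $\partial^\alpha p(0)$, $1\le|\alpha|\le r$, are linearly independent exactly when $X$ is full. So it remains to prove $J(X)\ge cI(X)$ for full $X$.

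Fix a noise $N$. For regular $X$ put
\[
\tilde J(X)=\lim_{s\to0}J(X+sN).
\]
The limit exists because $J(X+sN)$ is non-decreasing in $s$ and at least $J(X)$. Clearly $\tilde J$ satisfies \eqref{eq:M}, and $\tilde J\le cI$.

Suppose that $X$ is defined on $d+1$ points. Then every function with mean zero has the form $X^1(u)$. Hence $X=X^1\circ\phi$ for a polynomial map $\phi(\theta)=\theta+O(|\theta|^2)$. Composition with the local inverse $\phi^{-1}$, followed by truncation at degree $r$, is a linear automorphism of $H_r$. It sends $N$ to a noise $N'$. Since $F$ is natural and of order $r$, Proposition \ref{prop:higher}(a) gives
\[
J(X+sN)=J(X^1+sN')=cI(X).
\]
So $\tilde J(X)=cI(X)$ in this case. By induction on the number of points and Lemma \ref{lem:merge}, applied to $D=cI(X)-\tilde J(X)$, we get $\tilde J=cI$ in general.

Finally, let $X$ be full and $0<\lambda<1$. By Lemma \ref{lem:order}(c), $\lambda X+sN\preceq X$ for small $s$. Hence $J(X)\ge\tilde J(\lambda X)=c\lambda^2I(X)$. Letting $\lambda\to1$ completes the proof.
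\end{proof}

\section{Appendix: The role of the hypotheses}\label{sec:app}

Each of the following examples on $\Cfin$ satisfies all hypotheses of Theorem \ref{thm:main}(a) but one, and none is a constant multiple of $g^F$. For $\nu\in\R^\Om$ we write $\|\nu\|_p^2=\sum_\om\nu(\om)^2/p(\om)$. By the Cauchy--Schwarz inequality, $\|K\nu\|_{Kp}\le\|\nu\|_p$ for stochastic matrices $K$.

\begin{example}[Dimension one]\label{ex:one}
For $d=1$ the square of any norm is a quadratic form. So $F_p(V)=\bigl(\sum_\om|\partial_Vp(\om)|\bigr)^2$ is a natural information metric. On the Bernoulli model $(\theta,1-\theta)$ it equals $4\,d\theta^2$, whereas $g^F=d\theta^2/(\theta(1-\theta))$. The square of the total variation norm gives such an example on the other two classes as well.
\end{example}

\begin{example}[Without condition (1)]
Let $T$ be the Amari--Chentsov tensor, with indices raised by $g^F$. Then $g^F_{ij}+T_{ikl}T_j{}^{kl}$ is a smooth natural Riemannian metric that satisfies (2). It agrees with $g^F$ exactly where $T=0$.
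\end{example}

\begin{example}[Without condition (2)]
A statistic cannot increase $n(p)=\dim L^2(\Om,\mu)$, and a sufficient statistic can decrease it. So $(2-1/n(p))\,g^F$ satisfies (1) but not (2). This metric is inherited and makes sense on all sample spaces. It is thus of the kind whose existence is conjectured in \cite[\S1]{Le}.
\end{example}

\begin{example}[Without continuity]
Let $k_p(x)$ be the dimension of the span of the first and second derivatives of $p$ at $x$. It does not depend on the coordinates, and a stochastic matrix cannot increase it. So $k_p\,g^F$ is natural, has order $2$, and satisfies (1) and (2). This also shows that equality in Theorem \ref{thm:order} need not hold everywhere.
\end{example}

\begin{example}[Without restriction to open subsets]
Let $\Delta(p)$ be the diameter of $p(M)$ in total variation. Then $(1+\Delta(p))\,g^F$ is smooth, satisfies (1) and (2), and is natural under diffeomorphisms $M'\to M$. So the last assumption of Corollary \ref{cor:global} is needed too.
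\end{example}

\begin{example}[Without nonlinear changes of parameter]
For models on open subsets of $\R^d$ put
\[
F_p(u)=\min_{w}\Bigl\{\Bigl\|\partial_up+\sum_{i,j}w^{ij}\partial_i\partial_jp\Bigr\|_p^2+\sum_{i,j,k,l}g^F_{ik}g^F_{jl}w^{ij}w^{kl}\Bigr\},
\]
where $w$ runs over the symmetric matrices. This is a smooth Riemannian metric, natural under affine open embeddings. For fixed $w$, neither term increases under a stochastic matrix, so (1) and (2) hold. It equals $g^F$ on affine models, but $F_p(u)<g^F_p(u)$ whenever $\partial_up$ is not orthogonal to the second derivatives of $p$.
\end{example}

\begin{remark}
(1) That monotonicity forces \eqref{eq:inherited} is special to quadratic forms. In every dimension the quartic form
\[
u\mapsto\min_{w\in\R^d}\|\partial_u^2p-\partial_wp\|_p^2
\]
is natural and continuous, and it satisfies (1) and (2). It vanishes on affine models but not on all models. So it is not inherited, and in particular it is not among the tensors classified in \cite{SAJL}.

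(2) It is also special to classical models. Let $g_1$ and $g_2$ be the smallest and the largest normalized monotone metric on faithful density matrices \cite{Petz}. On a quantum model, take the matrix geometric mean $g_1\#g_2$ of their pull-backs. This mean is monotone and commutes with congruences \cite{KA}. So we obtain a smooth natural metric which does not increase under quantum channels.

At a diagonal qubit state with distinct eigenvalues, the Pauli directions $\sigma_z,\sigma_x,\sigma_y$ are orthogonal for $g_i$, with squared lengths $\alpha,\beta_i,\beta_i$, where $\beta_1<\beta_2$. Let $v=\sigma_z+\sigma_x$. In a surface tangent to $\sigma_z$ and $\sigma_x$, its squared length is $\alpha+\sqrt{\beta_1\beta_2}$. In a surface tangent to $v$ and $\sigma_y$, it is $\sqrt{(\alpha+\beta_1)(\alpha+\beta_2)}$, which is strictly larger. Hence this metric is not inherited. Unlike the monotone form of Chentsov's theorem, Petz's classification does not extend to natural metrics on two-dimensional models.
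\end{remark}

\begin{thebibliography}{99}

\bibitem{AJLS15} N. Ay, J. Jost, H. V. L\^e and L. Schwachh\"ofer, Information geometry and sufficient statistics, Probab. Theory Related Fields 162 (2015), 327--364; arXiv:1207.6736.

\bibitem{AJLS18} N. Ay, J. Jost, H. V. L\^e and L. Schwachh\"ofer, Parametrized measure models, Bernoulli 24 (2018), 1692--1725.

\bibitem{BBM} M. Bauer, M. Bruveris and P. W. Michor, Uniqueness of the Fisher--Rao metric on the space of smooth densities, Bull. London Math. Soc. 48 (2016), 499--506.

\bibitem{Blackwell} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953), 265--272.

\bibitem{Campbell} L. L. Campbell, An extended \v Cencov characterization of the information metric, Proc. Amer. Math. Soc. 98 (1986), 135--141.

\bibitem{Chentsov} N. N. Chentsov, Statistical decision rules and optimal inference, Transl. Math. Monographs 53, Amer. Math. Soc., 1982.

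\bibitem{Dowty} J. G. Dowty, Chentsov's theorem for exponential families, Inf. Geom. 1 (2018), 117--135; arXiv:1701.08895.

\bibitem{Dudley} R. M. Dudley, Some facts about functionals of location and scatter, arXiv:math/0612709.

\bibitem{KMS} I. Kol\'a\v r, P. W. Michor and J. Slov\'ak, Natural operations in differential geometry, Springer, 1993.

\bibitem{KA} F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. 246 (1980), 205--224.

\bibitem{Le} H. V. L\^e, The uniqueness of the Fisher metric as information metric, Ann. Inst. Statist. Math. 69 (2017), 879--896; arXiv:1306.1465.

\bibitem{Matsumoto} K. Matsumoto, On the monotone metric of classical channel and distribution spaces: asymptotic theory, arXiv:1001.3547.

\bibitem{Palais} R. S. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960), 274--277.

\bibitem{Petz} D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. 244 (1996), 81--96.

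\bibitem{Sarmanov} O. V. Sarmanov, Generalized normal correlation and two-dimensional Fr\'echet classes, Dokl. Akad. Nauk SSSR 168 (1966), 32--35.

\bibitem{SAJL} L. Schwachh\"ofer, N. Ay, J. Jost and H. V. L\^e, Congruent families and invariant tensors, arXiv:1705.11014.

\bibitem{Slovak} J. Slov\'ak, Peetre theorem for nonlinear operators, Ann. Global Anal. Geom. 6 (1988), 273--283.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965), 423--439.

\bibitem{Virta} J. Virta, On characterizations of the covariance matrix, arXiv:1810.01147.

\end{thebibliography}

\end{document}
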